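# Learning curves of a non-monotonic perceptron from a single scaling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the on-line learning curves found by Inoue, Nishimori and Kabashima for a perceptron with a reversed wedge of width $a$. A nearly trained student makes mistakes only next to a jump of the transfer function, and after rescaling all jumps look alike. This one limit serves for all six algorithms. The Hebbian and perceptron rules give the $\alpha^{-1/2}$ and $\alpha^{-1/3}$ laws for $a>\sqrt{2\log 2}$ and anti-learn for smaller $a$. The AdaTron rule leaves a residual error. The modified AdaTron rule, the optimal learning rate and the optimal weight function give $\alpha^{-1}$ laws, the last with the coefficient $0.883$ for every $a$. The proof also establishes convergence of the flows and corrects two of the original asymptotic formulas.

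## I. Introduction

In on-line learning a student network is corrected once by each example that a teacher supplies. For a large number $N$ of inputs, the process is described by differential equations for a few order parameters. The central problem is to extract from them the generalization error $\epsilon_g$ after $\alpha N$ examples.

For the simple perceptron the answers are classical. Mace and Coolen [1] review them and give explicit solutions. Biehl and Riegler [2] found $\epsilon_g\sim3/(2\alpha)$ for the AdaTron rule, and Kinouchi and Caticha [3] obtained $0.88/\alpha$ by optimizing the weight function. This optimization was extended to parity machines by Simonetti and Caticha [4], and to general pattern distributions with one preferred direction, including discontinuous ones, by Van den Broeck and Reimann [5].

Inoue, Nishimori and Kabashima [6] studied a teacher and a student that share a reversed-wedge transfer function. Their main result is a classification of six algorithms. Hebbian and perceptron learning reach the teacher for $a>a_c=\sqrt{2\log2}$, and the opposite vector for $a<a_c$. AdaTron learning fails for every $0<a<\infty$. A modified AdaTron rule and two optimized rules achieve $\epsilon_g\propto\alpha^{-1}$. Their derivation evaluates Gaussian averages at general overlap, expands them separately for each algorithm, and solves the expanded equations on the assumption that the overlap tends to $\pm1$. We know of no other derivation of this classification.

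Here we prove the whole classification, with its constants, from one Gaussian moment and one scaling limit. We need neither the six-integral formula for the error, nor the explicit AdaTron averages, nor the posterior distribution and gain function [Eqs. (8), (54), (55) and (79)–(87) of Ref. [6]]. Convergence is proved along the way. Two formulas of Ref. [6] turn out to need correction: the modified AdaTron coefficient is $3/2$ rather than $2$, and perceptron anti-learning carries an extra factor $\sqrt{\log\alpha}$.

The ingredients have precedents. Expansion about a decision boundary was used in on-line learning by Barkai, Seung and Sompolinsky [7], and our version of it is essentially Buffon's needle calculation. Kühn, Thelge and Rosenow [8] recently explained a one-third law in softmax classification by boundary layers together with a saturating transverse variance, which is the mechanism of our Sec. III B. The optimal weight function of Sec. V B is that of Ref. [3].

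Section II defines the model and proves the scaling limit. Section III treats the Hebbian and perceptron rules, Sec. IV the two AdaTron rules, and Sec. V the two optimizations. Section VI collects the results in one theorem. The Appendix shows that the condition on the initial state of the modified AdaTron rule cannot be dropped.

## II. The model and its dynamical equations

### A. Order parameters

The teacher has a unit weight vector $\mathbf B$, the student has a weight vector $\mathbf J$, and the input $\mathbf x$ has random components $\pm1/\sqrt N$. The local fields are $v=\sqrt N\,\mathbf B\cdot\mathbf x$ and $u=\sqrt N\,\mathbf J\cdot\mathbf x/|\mathbf J|$. The outputs are $T(v)$ and $T(u)$, where

$$T(v)=\operatorname{sign}[v(a-v)(a+v)].$$

Each example changes $\mathbf J$ by $f(T(v),u)\,\mathbf x$. Put

$$R=\mathbf B\cdot\mathbf J/|\mathbf J|,\qquad s=\sqrt{1-R^2},\qquad l=|\mathbf J|/\sqrt N .$$

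One step changes $lR$ by $fv/N$ and $l^2$ by $(f^2+2lfu)/N$. With a prime for $d/d\alpha$, the dynamical equations are therefore

$$(lR)'=\langle fv\rangle,\qquad (l^2)'=\langle f^2\rangle+2l\langle fu\rangle. \tag{1}$$

In the averages, $v=Ru+sz$, where $u$ and $z$ are independent standard Gaussian variables. Equation (1) implies

$$R'=\frac sl\langle fz\rangle-\frac{R}{2l^2}\langle f^2\rangle. \tag{2}$$

As in Ref. [6], these equations define the model at $N=\infty$, and all statements concern their solutions. The initial values satisfy $l_0>0$ and $-1<R_0<1$.

We write $\phi$ for the standard Gaussian density, $Dz=\phi(z)\,dz$ and $H(x)=\int_x^\infty Dz$. The sign $\sim$ means that the ratio tends to $1$. The indicator of a mistake and the generalization error are

$$\chi=\tfrac12[1-T(u)T(v)],\qquad \epsilon_g=E(R)=\langle\chi\rangle .$$

By dominated convergence, $E$ and the other averages below are continuous in $R$ on $(-1,1)$. Moreover $E>0$ there, and $E(-R)=1-E(R)$ because $T$ is odd.

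The function $T$ jumps at $b=0,\pm a$. With $\Delta=e^{-a^2/2}$, define

$$K=\sum_b e^{-b^2/2}=1+2\Delta,\qquad \mu=\langle vT(v)\rangle=\sqrt{2/\pi}\,(1-2\Delta).$$

Thus $\mu$ has the sign of $a-a_c$. Given $v$, the means of $u$ and $z$ are $Rv$ and $sv$. Hence

$$\langle uT(v)\rangle=\langle vT(u)\rangle=\mu R,\qquad \langle zT(v)\rangle=\mu s,\qquad \langle zT(u)\rangle=0. \tag{3}$$

We take $0<a<\infty$. For $a=\infty$ and $a=0$ the only jump is $b=0$, so that $K=1$ and $\mu=\pm\sqrt{2/\pi}$. The proofs, except in Sec. IV A, cover these cases too if $a$ is replaced by $0$ wherever it denotes the position of the last jump.

### B. Mistakes near $R=1$

Let $b$ be the jump nearest to $u$, and define $t$ by

$$u=b-st .$$

A mistake requires a jump between $u$ and $v$, so it implies

$$s|t|\le|v-u|\le s|z|+(1-R)(a+s|t|).$$

For $R\ge1/2$ we have $1-R\le s$, and this inequality gives $R|t|\le|z|+a$. Therefore

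$$\chi\le\mathbf 1\{|t|\le2|z|+2a\}. \tag{4}$$

Now fix $b,t,z$ with $t\ne0,z$, and let $R\to1$. Both fields tend to $b$, with $(u-b)/s=-t$ and $(v-b)/s\to z-t$. They end up on opposite sides of $b$ exactly when $t(z-t)>0$. Thus

$$\chi\to\chi_0=\mathbf 1\{t\text{ lies between }0\text{ and }z\}. \tag{5}$$

On the set of $u$ whose nearest jump is $b$, we have $Du=s\,\phi(b-st)\,dt$, and the range of $t$ grows to the whole line. By Eqs. (4) and (5), dominated convergence gives, for every polynomial $P$,

$$\frac1s\langle\chi P(u,t,z)\rangle\to\sum_b\phi(b)\int Dz\int dt\,\chi_0\,P(b,t,z). \tag{6}$$

The $t$-integrals of $\chi_0$, $\chi_0tz$ and $\chi_0t^2$ are $|z|$, $|z|^3/2$ and $|z|^3/3$. Since $\langle|z|\rangle=\sqrt{2/\pi}$ and $\langle|z|^3\rangle=2\langle|z|\rangle$, we obtain

$$E\sim\frac{Ks}{\pi},\qquad \langle\chi tz\rangle\sim E,\qquad \langle\chi t^2\rangle\sim\frac23E,\qquad \langle\chi u^2\rangle\sim\frac{2a^2\Delta}{\pi}s. \tag{7}$$

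### C. A criterion for the $\alpha^{-1}$ law

In Secs. IV and V the weight function $f$ is proportional to $l$. Equation (2) then closes as $R'=V(R)$. Also $(\log l)'$ is a continuous function of $R$, so $l$ needs no further attention.

Suppose that $V$ is continuous and positive on $[R_0,1)$, and that $V\sim\kappa s^2E$ as $R\to1$, with $\kappa>0$. Then $R$ increases to $1$, and

$$(1/s)'=RV/s^3\to\kappa K/\pi .$$

This derivative is bounded, so $R=1$ is not reached in finite time. Integration gives $1/s\sim\kappa K\alpha/\pi$, and Eq. (7) yields

$$\epsilon_g\sim\frac1{\kappa\alpha}. \tag{8}$$

## III. Hebbian and perceptron algorithms

For these two rules we use the components $X=lR$ and $Y=ls$ of the student along and across the teacher. Equation (1) becomes

$$X'=\langle fv\rangle,\qquad (Y^2)'=\langle f^2\rangle+2l\langle f\,(u-Rv)\rangle. \tag{9}$$

### A. Hebbian learning

For $f=T(v)$, Eqs. (3) and (9) give

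$$X=X_0+\mu\alpha,\qquad Y^2=Y_0^2+\alpha .$$

If $\mu=0$, then $R\to0$. Otherwise $l\sim|\mu|\alpha$, $R\to\operatorname{sign}\mu$ and $s\sim1/(|\mu|\sqrt\alpha)$. By Eq. (7),

$$\epsilon_g\sim\frac{K}{\pi\mu\sqrt\alpha}\quad(a>a_c),\qquad 1-\epsilon_g\sim\frac{K}{\pi|\mu|\sqrt\alpha}\quad(a<a_c). \tag{10}$$

### B. Perceptron learning

The perceptron rule is a difference of two Hebbian terms,

$$f=-T(u)\chi=\tfrac12[T(v)-T(u)],$$

and $f^2=\chi$. Equations (1), (3) and (9) thus give

$$X'=\frac\mu2(1-R),\qquad Y'=\frac1{2l}\Big(\frac Es-\mu Y\Big),\qquad (l+X)'=\frac E{2l}. \tag{11}$$

The ratio $E/s$ tends to $K/\pi$ at $R=1$ and to infinity at $R=-1$. It is therefore bounded below by a positive constant on $(-1,1)$, and bounded above on $[0,1)$. Hence $Y'>0$ whenever $Y$ is small, and $Y$ stays above a positive constant.

Since $|X'|\le|\mu|$ and $|Y'|\le1/(2Y)+|\mu|/2$, the solution exists for all $\alpha$ and $l=O(\alpha)$. In particular, the time $\tau=\int_0^\alpha d\alpha/(2l)$ tends to infinity. In this time,

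$$\frac{dY}{d\tau}=\frac Es-\mu Y. \tag{12}$$

*The case $a>a_c$.* Here $X$ increases. If it were bounded, the lower bound on $Y$ would keep $R$ away from $1$. Then $X'$ would stay above a positive constant, a contradiction. So $X\to\infty$.

Eventually $R>0$, so $E/s$ is bounded, and by Eq. (12) $Y$ is bounded too. It follows that $R\to1$ and $E/s\to K/\pi$. Equation (12) now gives $Y\to Y_\infty=K/(\pi\mu)$.

Finally, $1-R\sim Y_\infty^2/(2X^2)$, so $(X^3)'\to3\mu Y_\infty^2/4$. With $s\sim Y_\infty/X$ we find

$$\epsilon_g\sim\frac K\pi\left(\frac{4K}{3\pi\mu^2\alpha}\right)^{1/3}. \tag{13}$$

This is Eq. (25) of Ref. [6].

*The case $a<a_c$.* Now $X$ decreases and $Y$ increases, so $R$ stays away from $1$. Then $X'$ stays below a negative constant, and $l\ge|X|$ grows at least linearly. The last equation in (11) gives $l+X=O(\log\alpha)$, whence $1+R=(l+X)/l\to0$.

Therefore $E\to1$, $X'\to\mu$ and $l\sim|\mu|\alpha$. The same equation now gives $l+X\sim\log\alpha/(2|\mu|)$. Since $s^2\sim2(1+R)$,

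$$1-\epsilon_g\sim\frac{K}{\pi|\mu|}\sqrt{\frac{\log\alpha}{\alpha}}. \tag{14}$$

This confirms the anti-learning found in Ref. [6], whose Eq. (27) lacks the logarithm.

*The case $a=a_c$.* Here $X$ is constant and $Y\to\infty$ by Eq. (12), so $R\to0$.

## IV. AdaTron algorithms

### A. Conventional AdaTron learning

For $f=-lu\chi$, Eq. (2) reads

$$R'=-s\langle\chi uz\rangle-\frac R2\langle\chi u^2\rangle .$$

As $R\to1$, the first term is $O(s^2)$ by Eq. (6), and the second is asymptotic to $-a^2\Delta s/\pi$ by Eq. (7). So $R'<0$ near $R=1$. As $R\to-1$, we have $\chi\to1$ almost surely and $R'\to1/2$.

Hence $R$ remains in a compact part of $(-1,1)$. As a solution of a scalar autonomous equation it is monotone, so it converges to a fixed point $R_*<1$, and

$$\epsilon_g\to E(R_*)>0. \tag{15}$$

### B. Modified AdaTron learning

The modified rule of Ref. [6] is $f=l\,h(u)\chi$. Here $h(u)$ equals $a-u$ for $u>a/2$, $-u$ for $|u|<a/2$, and $-a-u$ for $u<-a/2$. In our variables this is just $h=b-u=st$. Equations (2) and (7) give

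$$R'=s^2\Big[\langle\chi tz\rangle-\frac R2\langle\chi t^2\rangle\Big]\sim\frac23s^2E .$$

In particular $R'>0$ on some interval $(R_a,1)$. For $R_0$ in this interval, Eq. (8) yields

$$\epsilon_g\sim\frac{3}{2\alpha}, \tag{16}$$

whatever the value of $a$.

The coefficient $2$ in Ref. [6] comes from its Eq. (59), where the factor $2/3$ in $\langle\chi t^2\rangle$ is missing. As a check, the rule reduces to the conventional AdaTron rule at $a=\infty$, where $3/2$ is the known value [2]. The derivation in Ref. [6] is also confined to a neighborhood of $R=1$, and the Appendix shows that some condition on $R_0$ is necessary.

## V. Optimized learning

In this section $R_0>0$, since the right-hand side of Eq. (2) has a maximum in $f$ only for positive $R$.

### A. Optimal learning rate

Multiply the perceptron rule by a rate $g$. Equations (2) and (3) give

$$R'=\frac gl\,\frac{\mu s^2}{2}-\Big(\frac gl\Big)^2\frac{RE}{2}.$$

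The maximum is attained at $g_{\rm opt}=l\mu s^2/(2RE)$, where $R'=\mu^2s^4/(8RE)$. At $a=a_c$ the optimal rate vanishes and the student does not move. For $a\ne a_c$, Eq. (8) applies with $\kappa=\pi^2\mu^2/(8K^2)$, so

$$\epsilon_g\sim\frac{8K^2}{\pi^2\mu^2\alpha}. \tag{17}$$

This is Eq. (71) of Ref. [6].

### B. Optimal weight function

Let $\hat z$ be the Bayes estimate of $z$, that is, its conditional mean given $u$ and $T(v)$. Every weight function satisfies $\langle fz\rangle=\langle f\hat z\rangle$. Completing the square in Eq. (2), we get

$$R'=V(R)-\frac R2\Big\langle\Big(\frac fl-\frac{s\hat z}R\Big)^2\Big\rangle,\qquad V(R)=\frac{s^2}{2R}\langle\hat z^2\rangle. \tag{18}$$

The best choice is therefore $f=ls\hat z/R$ [3], for which $R'=V(R)$.

For fixed $u$, knowing $T(v)$ is the same as knowing $\chi$. Put $p=\int Dz\,\chi\in(0,1)$ and $M=\int Dz\,z\chi$. Then $\hat z$ equals $M/p$ after a mistake and $-M/(1-p)$ otherwise, so

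$$\langle\hat z^2\rangle=\int Du\,W,\qquad W=\frac{M^2}{p(1-p)} .$$

Jensen's inequality gives $W\le1$, so $V$ is continuous on $(0,1)$. It is also positive there: if $Ru>a$, a mistake requires $z<0$, and then $M\neq0$.

To take the limit $R\to1$, we use $W\le1$ when $p\ge1/2$, and the Cauchy–Schwarz bound $M^2\le p\int Dz\,z^2\chi$ when $p<1/2$. In both cases

$$W\le2\int Dz\,(1+z^2)\chi .$$

By Eq. (4), the right-hand side is bounded by a fixed integrable function of $t$. By Eq. (5), $p\to H(|t|)$ and $|M|\to\phi(t)$ for $t\ne0$. The change of variables that gave Eq. (6) now gives

$$\frac{\langle\hat z^2\rangle}{s}\to\sum_b\phi(b)\int\frac{\phi(t)^2\,dt}{H(t)H(-t)}=\frac K\pi\,\frac{I}{\sqrt{2\pi}},\qquad I=\int_{-\infty}^\infty\frac{e^{-t^2}}{H(t)}\,dt .$$

In the last equality we used $1/[H(t)H(-t)]=1/H(t)+1/H(-t)$. Hence Eq. (8) applies with $\kappa=I/(2\sqrt{2\pi})$, and

$$\epsilon_g\sim\frac{2\sqrt{2\pi}}{I\,\alpha}\approx\frac{0.883}{\alpha}. \tag{19}$$

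This is Eq. (90) of Ref. [6]. It holds for every $a$, including $a_c$.

No other weight function reaches a larger overlap at any time. Indeed, by Eq. (18), the quantity $\int_{R_0}^{R}dr/V(r)$ grows at a rate of at most $1$ while $R>0$, and at a rate of exactly $1$ under the optimal rule.

## VI. Conclusion

We have proved the classification of Ref. [6] in the following form.

**Theorem.** *Let $0<a<\infty$, $K=1+2e^{-a^2/2}$, $\mu=\sqrt{2/\pi}\,(1-2e^{-a^2/2})$ and $a_c=\sqrt{2\log2}$. There is an $R_a<1$ such that the solutions of Eq. (1) with $l_0>0$ and $|R_0|<1$ behave as follows for $\alpha\to\infty$.*

| Algorithm | Condition | Limit of $R$ | Learning curve |
|---|---|---|---|
| Hebbian | $a>a_c$ | $1$ | $\epsilon_g\sim\frac{K}{\pi\mu}\,\alpha^{-1/2}$ |
| Hebbian | $a<a_c$ | $-1$ | $1-\epsilon_g\sim\frac{K}{\pi\lvert\mu\rvert}\,\alpha^{-1/2}$ |
| Perceptron | $a>a_c$ | $1$ | $\epsilon_g\sim\frac K\pi\big(\frac{4K}{3\pi\mu^2}\big)^{1/3}\alpha^{-1/3}$ |
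| Perceptron | $a<a_c$ | $-1$ | $1-\epsilon_g\sim\frac{K}{\pi\lvert\mu\rvert}\big(\frac{\log\alpha}{\alpha}\big)^{1/2}$ |
| Hebbian or perceptron | $a=a_c$ | $0$ | $\epsilon_g\to\frac12$ |
| AdaTron | none | $R_*<1$ | $\epsilon_g\to E(R_*)>0$ |
| Modified AdaTron | $R_0>R_a$ | $1$ | $\epsilon_g\sim\frac32\,\alpha^{-1}$ |
| Optimal rate | $R_0>0$, $a\ne a_c$ | $1$ | $\epsilon_g\sim\frac{8K^2}{\pi^2\mu^2}\,\alpha^{-1}$ |
| Optimal weight function | $R_0>0$ | $1$ | $\epsilon_g\sim\frac{2\sqrt{2\pi}}{I}\,\alpha^{-1}\approx0.883\,\alpha^{-1}$ |

*Except for the AdaTron row, the table also holds for $a=\infty$ and $a=0$, with $K=1$ and $\mu=\pm\sqrt{2/\pi}$ respectively. In these two cases the conventional and modified AdaTron rules coincide.*

We have not treated the side topics of Ref. [6], namely the perceptron rule with a factor $|u|^\gamma$ and the numerical observations on relaxation to the AdaTron fixed point and on the placement of queries.

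The proof shows why two of the coefficients do not depend on $a$. Under the modified AdaTron rule and the optimal weight function, each jump contributes to the progress of the student with the same weight $\phi(b)$ with which it contributes to the error. The sum of these weights cancels in Eq. (8). Under the Hebbian and perceptron rules, upward and downward jumps drive the student in opposite directions. The drift is then governed by the signed sum $\mu=2[\phi(0)-2\phi(a)]$, which changes sign at $a_c$.

## Appendix: The initial condition in modified AdaTron learning

At $R=0$ the fields $u$ and $v=z$ are independent, and Eq. (2) gives

$$R'=\langle\chi hv\rangle=-\frac\mu2\langle hT(u)\rangle .$$

Since $h=b-u$,

$$\langle hT(u)\rangle=2a\,[H(a/2)-2H(a)]-\mu .$$

At $a=a_c=1.177\ldots$ this is positive, because $\mu=0$, $H(a_c/2)>H(0.6)>0.27$ and $2H(a_c)<2H(1.17)<0.25$. For $a$ slightly above $a_c$ it remains positive, while $\mu>0$. Then $R'<0$ on a neighborhood of $R=0$. A student that starts in this neighborhood, even with positive overlap, never exceeds its initial overlap. Equation (16) therefore cannot hold for all $a$ and all $R_0>0$.

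## References

[1] C. W. H. Mace and A. C. C. Coolen, *Statistical mechanical analysis of the dynamics of learning in perceptrons*, arXiv:cond-mat/9705243.

[2] M. Biehl and P. Riegler, Europhys. Lett. **28**, 525 (1994).

[3] O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992).

[4] R. Simonetti and N. Caticha, J. Phys. A **29**, 4859 (1996).

[5] C. Van den Broeck and P. Reimann, Phys. Rev. Lett. **76**, 2188 (1996).

[6] J. Inoue, H. Nishimori and Y. Kabashima, *Generalization ability of a perceptron with non-monotonic transfer function*, arXiv:cond-mat/9705190. Equation numbers refer to the arXiv version.

[7] N. Barkai, H. S. Seung and H. Sompolinsky, *On-line learning of dichotomies*, Advances in Neural Information Processing Systems **7**, 303 (1995).

[8] M. Kühn, Y. Thelge and B. Rosenow, *A boundary-layer mechanism for one-third scaling in online softmax classification*, arXiv:2605.22341.
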